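\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\X{{\bf X}}
\def\btheta{{\boldsymbol \theta}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bd{{\bf d}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bh{{\bf h}}
\def\bp{{\bf p}}
\def\1{{\bf 1}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\newcommand{\tr}{^{\tt T}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Derivation of Bayes Multiple Decision Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
This paper concerns the theorem of Wu and Pe\~na that gives the Bayes rule for $M$ simultaneous binary decisions, under a class of losses containing the false discovery, false nondiscovery and missed discovery proportions, together with a searching order of $O(M^2\log M)$. The original proof solves $M+1$ constrained minimization problems and compares their solutions. We show that none of these problems has to be solved. One line bounds the posterior expected loss of every action from below, and the proposed action attains the bound. The argument requires only that the equation defining this action have a solution. That is automatic whenever the mapping in the equation is one-to-one, and hence for all the concrete losses of Wu and Pe\~na. It is used tacitly in their proof, and we show that the theorem is false without it.

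\medskip
\noindent{\bf Keywords}: Bayes risk, Compound decision, False discovery proportion, Multiple testing, Relaxation.

\section{Introduction}\label{sec: intro}

High-throughput experiments call for many yes-or-no decisions to be made from one data set. In a microarray study, for instance, each of $M$ genes is declared either differentially expressed or not. The declarations form an action $\ba\in\{0,1\}^M$, and the correct declarations form an unknown vector $\btheta\in\{0,1\}^M$. A Bayesian chooses the action with the smallest posterior expected loss. When the loss involves a ratio such as the false discovery proportion, this choice cannot be made gene by gene, and there are $2^M$ candidates.

Theorem 1 of Wu and Pe\~na (2011) settles the problem for a general class of losses. It describes the Bayes multiple decision function (BMDF) through the ranks of $M+1$ vectors of posterior scores, and it bounds the searching order by $O(M^2\log M)$. Our purpose is to give a simpler proof of this theorem. All our comments refer to the 2011 arXiv text; a journal version appeared in 2013.

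Rules of this ranking type have a long history. M\"uller, Parmigiani, Robert and Rousseau (2004) obtained them in multiple testing, Lewis (1995) and Natarajan, Koyejo, Ravikumar and Dhillon (2015) in classification, and Gupta, Diwan and Sarawagi (2007) in graphical models. Closest to the theorem is the exact maximization of the $F$-measure by Dembczy\'nski, Waegeman, Cheng and H\"ullermeier (2011). See also Jansche (2007) and Waegeman et al.\ (2014). These last three papers share a two-level scheme with Wu and Pe\~na, whose proof is the only one we know for their class of losses: find the best action having exactly $k$ discoveries, for every $k$, and then optimize over $k$.

We dispense with the first level. The function $H$ that Wu and Pe\~na identify as the minimum loss with $k$ discoveries is used here only as a lower bound, which follows at once from its definition, and attainment is checked at a single action. The rule, the notation and the linear identity from which we start are theirs. Certifying an optimum by an attained lower bound is also an old idea, known in integer programming as relaxation (Geoffrion and Marsten 1972). Since the original proof is not long, the saving in length is modest. The step removed, however, is its central one, and it is the one step that does not follow from the stated hypotheses.

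The paper is organized as follows. Section \ref{sec: setting} describes the decision problem and the losses. Section \ref{sec: BMDF} proves the theorem and then determines when its defining equation can be solved. Section \ref{sec: concrete} treats the standard losses and an example with two decisions, and Section \ref{sec: conclude} contains some closing remarks.

\section{Decision-Theoretic Setting}\label{sec: setting}

\subsection{Decision Problem}

Let $\cA=\Theta=\{0,1\}^M$ and $\cM=\{0,1,\dots,M\}$, and for $k\in\cM$ put $\cA_k=\{\ba\in\cA:\ba\tr\1=k\}$. The parameter $\btheta\in\Theta$ has prior $\pi$, and the data $\X$ take values in a measurable space $\mathcal{X}$. Any nuisance parameters are integrated out under their prior. The joint law of $(\btheta,\X)$ is arbitrary, so simple and composite hypotheses, and independent and dependent data, are all covered.

A randomized decision function $\delta$ assigns to each $\x\in\mathcal{X}$, measurably, a probability distribution $\delta(\x)(\cdot)$ on $\cA$. Given a loss $L:\cA\times\Theta\to\mathbb{R}$, write $\tilde L(\ba,\x)=E[L(\ba,\btheta)\mid\X=\x]$, using a fixed version of the posterior. Conditioning on $\X$ shows that the Bayes risk of $\delta$ is
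\begin{equation}\label{risk}
r_\pi(\delta)=E\sum_{\ba\in\cA}\delta(\X)(\ba)\,L(\ba,\btheta)=E\sum_{\ba\in\cA}\delta(\X)(\ba)\,\tilde L(\ba,\X).
\end{equation}
A BMDF is a minimizer of $r_\pi$. An action is called optimal at $\x$ if it minimizes $\tilde L(\cdot,\x)$.

\subsection{Class of Losses}

The class $\cL$ of Wu and Pe\~na consists of the losses
\begin{equation}\label{loss}
L(\ba,\btheta)=\sum_{j=0}^1 C_j\,[\alpha_j(\ba\tr\1)\bg_j(\ba)]\tr\,[\beta_j(\btheta\tr\1)\bh_j(\btheta)],
\end{equation}
where $C_j\ge0$, $\alpha_j,\beta_j:\mathbb{R}\to\mathbb{R}$, $\bg_j:\cA\to\cA$ and $\bh_j:\Theta\to\Theta$, subject to two conditions. There must be mappings $\tau_0,\tau_1:\cM\to\cM$, a vector $\ba_0\in\cA$ and a constant $A_1>0$ such that
\begin{align}
\bg_j(\cA_k)&\subseteq\cA_{\tau_j(k)} &&\text{for $k\in\cM$ and $j=0,1$ (invariance)},\label{inv}\\
\bg_1(\ba)&=\ba_0-A_1\bg_0(\ba) &&\text{for $\ba\in\cA$ (complementarity)}.\label{comp}
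\end{align}

\section{The Bayes Multiple Decision Function}\label{sec: BMDF}

\subsection{Form of the BMDF}

The theorem is stated in terms of the following quantities. For $k\in\cM$ and $j=0,1$, let
\begin{align*}
\bd_j(k,\x)&=C_j\alpha_j(k)\,E[\beta_j(\btheta\tr\1)\bh_j(\btheta)\mid\X=\x],\\
\be(k,\x)&=\bd_0(k,\x)-A_1\bd_1(k,\x).
\end{align*}
Let $r_m(k,\x)$ be the rank of the $m$th entry of $\be(k,\x)$ in increasing order, with ties broken by index. The vector
\[
\bb(k,\x)=\big(I\{r_m(k,\x)\le\tau_0(k)\},\ m=1,\dots,M\big)\tr
\]
then selects the $\tau_0(k)$ smallest entries. Put
\[
H(k,\x)=\ba_0\tr\bd_1(k,\x)+\bb(k,\x)\tr\be(k,\x),
\]
a number that does not depend on how ties are broken, and let $k^*(\x)$ be the least minimizer of $H(\cdot,\x)$ over $\cM$. The action proposed by Wu and Pe\~na is a solution of
\begin{equation}\label{action}
\bg_0(\ba^*(\x))=\bb(k^*(\x),\x),\qquad \ba^*(\x)\in\cA_{k^*(\x)}.
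\end{equation}
If there are several solutions, we choose one that depends on $\x$ only through $k^*(\x)$ and $\bb(k^*(\x),\x)$, so that $\ba^*$ is measurable.

The searching order is the number of arithmetic operations and comparisons needed to obtain $k^*(\x)$ and $\bb(k^*(\x),\x)$ from the two posterior expectations above and the values $\alpha_j(k)$ and $\tau_0(k)$. As in the original count, computing the posterior and inverting $\bg_0$ are not included. For the standard losses $\bg_0$ is the identity.

\begin{thm}\label{main}
Let $L\in\cL$ and let $\pi$ be any prior. Every solution of (\ref{action}) is optimal at $\x$. If (\ref{action}) has a solution for each $\x$, then
\[
\delta^*(\x)(B)=I(\ba^*(\x)\in B),\qquad B\subseteq\cA,
\]
is a BMDF, and every BMDF almost surely takes an action of the form (\ref{action}), up to the breaking of ties. The searching order is at most $O(M^2\log M)$.
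\end{thm}

{\noindent\bf Proof: } For every $k\in\cM$ and $\ba\in\cA_k$,
\begin{equation}\label{chain}
\tilde L(\ba,\x)=\ba_0\tr\bd_1(k,\x)+\bg_0(\ba)\tr\be(k,\x)\ \ge\ H(k,\x)\ \ge\ H(k^*(\x),\x).
\end{equation}
The identity is the posterior mean of (\ref{loss}) with (\ref{comp}) substituted. The first inequality holds because $\bg_0(\ba)$ selects $\tau_0(k)$ entries of $\be(k,\x)$, by (\ref{inv}), while $\bb(k,\x)$ selects the $\tau_0(k)$ smallest. The second is the definition of $k^*$.

Equality holds throughout exactly when $\bg_0(\ba)$ also selects $\tau_0(k)$ smallest entries and $k$ minimizes $H(\cdot,\x)$, which is (\ref{action}) up to ties. Hence any solution of (\ref{action}) is optimal. By (\ref{risk}) and (\ref{chain}), $r_\pi(\delta)\ge E\,H(k^*(\X),\X)$, with equality exactly when $\delta$ almost surely takes such actions, as $\delta^*$ does.

Finally, sorting the $M+1$ vectors $\be(k,\x)$, at $O(M\log M)$ operations each, gives all the $\bb(k,\x)$ and $H(k,\x)$, and hence $k^*(\x)$. \hfill$\square$

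\vspace{.15in}
After the identity in (\ref{chain}), the original proof introduces a minimizer of $\tilde L(\cdot,\x)$ on each $\cA_k$, asserts that $\bg_0$ maps it to $\bb(k,\x)$, and evaluates its loss to conclude that
\begin{equation}\label{layer}
\min_{\ba\in\cA_k}\tilde L(\ba,\x)=H(k,\x)\quad\text{for all }k\in\cM.
\end{equation}
It then compares these minimizers, and it obtains the searching order from a partial-sorting bound that is summed over $k$ and maximized over $\tau_0$. The proof above uses neither the restricted minimizers, nor (\ref{layer}), nor partial sorting. Section \ref{subsec: two} gives a case in which it identifies the optimal action although (\ref{layer}) is false.

\subsection{Existence of the Proposed Action}

Wu and Pe\~na take the solvability of (\ref{action}) for granted. Their assertion about the restricted minimizers treats the inclusion (\ref{inv}) for $\bg_0$ as the equality
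\begin{equation}\label{onto}
\bg_0(\cA_k)=\cA_{\tau_0(k)}\quad\text{for all }k\in\cM.
\end{equation}
Since $\bb(k,\x)\in\cA_{\tau_0(k)}$, condition (\ref{onto}) makes (\ref{action}) solvable at every $\x$, and Theorem \ref{main} then gives their conclusion in full. The next result is not needed for that proof. It shows that (\ref{onto}) is automatic whenever $\bg_0(\ba)$ determines $\ba$, and that no weaker condition on $\bg_0$ would do.

\begin{prop}\label{exist}
Let $\bg_0,\bg_1:\cA\to\cA$ satisfy (\ref{inv}) and (\ref{comp}).
\begin{enumerate}
\item[(a)] If $\bg_0$ is one-to-one, then (\ref{onto}) holds.
\item[(b)] If (\ref{onto}) fails, then there are a loss in $\cL$ with these $\bg_0$ and $\bg_1$, a model, a prior, and a point $\x$ of positive probability at which no optimal action $\ba$ satisfies $\bg_0(\ba)=\bb(k^*(\x),\x)$, however ties are broken.
\end{enumerate}
\end{prop}

{\noindent\bf Proof: } (a) The mapping $\bg_0$ is a bijection of the finite set $\cA$. By (\ref{inv}), $\tau_0$ is then onto $\cM$, and hence one-to-one. So the preimage of a point of $\cA_{\tau_0(k)}$ can only lie in $\cA_k$.

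(b) Choose $k$ and $\bc\in\cA_{\tau_0(k)}\setminus\bg_0(\cA_k)$. Then $\tau_0(k)\ge1$, because $\cA_0$ has only one element. Let the prior be uniform and, given $\btheta$, let $X_1,\dots,X_M$ be independent binary variables with $P(X_m=\theta_m\mid\btheta)=2/3$. The point $\x=\bc$ has probability $2^{-M}$, and $E(\btheta\mid\x)=(\1+\bc)/3$ there. Take
\[
L(\ba,\btheta)=-I(\ba\tr\1=k)\,\bg_0(\ba)\tr\btheta,
\]
which has the form (\ref{loss}) with $C_0=1$ and $C_1=0$. As $\be(k,\x)=-(\1+\bc)/3$, we have $\bb(k,\x)=\bc$ and $H(k,\x)<0$, while $H(l,\x)=0$ for $l\ne k$. Thus $k^*(\x)=k$. Moreover, $\tilde L(\cdot,\x)$ is negative on $\cA_k$ and zero elsewhere. Every optimal action therefore lies in $\cA_k$, where $\bg_0$ omits the value $\bc$. \hfill$\square$

\section{Some Particular Losses}\label{sec: concrete}

\subsection{The Standard Pairs of Losses}

Write $k=\ba\tr\1$. The false positive and false discovery proportions (FP and FDP) divide $\ba\tr(\1-\btheta)$ by $M$ and by $k\vee1$, respectively. The false negative, false nondiscovery and missed discovery proportions (FN, FNP and MDP) divide $(\1-\ba)\tr\btheta$ by $M$, by $(M-k)\vee1$ and by $(\btheta\tr\1)\vee1$. For any pair made of one loss of each kind, $\bg_0(\ba)=\ba$, $\tau_0(k)=k$, $\ba_0=\1$ and $A_1=1$. Equation (\ref{action}) is then solved by $\ba^*(\x)=\bb(k^*(\x),\x)$, and Theorem \ref{main} applies with no further condition. With $\bp=E(\btheta\mid\x)$, the three pairs studied by Wu and Pe\~na have the scores
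\begin{align*}
\text{(FP, FN):}\quad &\be(k,\x)=\frac{C_0(\1-\bp)-C_1\bp}{M},\\
\text{(FDP, FNP):}\quad &\be(k,\x)=\frac{C_0(\1-\bp)}{k\vee1}-\frac{C_1\bp}{(M-k)\vee1},\\
\text{(FDP, MDP):}\quad &\be(k,\x)=\frac{C_0(\1-\bp)}{k\vee1}-C_1E\Big[\frac{\btheta}{(\btheta\tr\1)\vee1}\,\Big|\,\x\Big].
\end{align*}

\subsection{An Example with Two Decisions}\label{subsec: two}

Let $M=2$, $\bg_0(\ba)=(a_1\vee a_2,\,a_1\wedge a_2)\tr$ and $\bg_1=\1-\bg_0$. The nonnegative loss
\[
L(\ba,\btheta)=\bg_0(\ba)\tr(\1-\btheta)+\bg_1(\ba)\tr\btheta
\]
belongs to $\cL$, with $\tau_0(k)=k$ and $\tau_1(k)=2-k$, but $\bg_0$ omits the value $(0,1)\tr$. Here $\bd_1(k,\x)=\bp$, $\be(k,\x)=\1-2\bp$, and $\tilde L(\cdot,\x)$ is constant on each $\cA_k$. Take the uniform prior and, given $\btheta$, independent binary observations $X_1$ and $X_2$ that agree with $\theta_1$ and $\theta_2$ with probabilities $4/5$ and $3/5$. Two of the four equally likely samples give the following values.

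\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\x$ & $\bp$ & $H(k,\x)$ for $k=0,1,2$ & $\tilde L$ on $\cA_0,\cA_1,\cA_2$ & $k^*(\x)$\\ \hline
$(0,0)$ & $(0.2,\,0.4)$ & $0.6,\ 0.8,\ 1.4$ & $0.6,\ 1.2,\ 1.4$ & $0$\\
$(0,1)$ & $(0.2,\,0.6)$ & $0.8,\ 0.6,\ 1.2$ & $0.8,\ 1.4,\ 1.2$ & $1$\\ \hline
\end{tabular}
\end{center}

In the first row (\ref{layer}) fails at $k=1$, so the two-level argument does not apply. Yet $(0,0)\tr$ solves (\ref{action}), and Theorem \ref{main} shows that it is optimal. In the second row (\ref{action}) demands $\bg_0(\ba^*)=(0,1)\tr$, which no action satisfies. Solvability therefore cannot be dropped even for nonnegative losses.

\section{Concluding Remarks}\label{sec: conclude}

The optimality of the rule of Wu and Pe\~na rests on the single line (\ref{chain}), whose equality case also describes all other Bayes rules, randomized or not. By Proposition \ref{exist}, this argument yields their theorem for every $\bg_0$ for which the theorem is true.

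Full sorting was used because it is the simplest way to reach the stated searching order. Blum, Floyd, Pratt, Rivest and Tarjan (1973) showed that the $i$th smallest of $M$ keys can be found in $O(M)$ operations. Applied to the lexicographically ordered pairs $(e_m(k,\x),m)$, this gives each $\bb(k,\x)$ in linear time and lowers the searching order to $O(M^2)$. A quadratic bound of the same kind is known for the $F$-measure (Waegeman et al.\ 2014).

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=2pt}

\item Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. (1973), ``Time Bounds for Selection,'' {\em Journal of Computer and System Sciences}, 7, 448--461.

\item Dembczy\'nski, K., Waegeman, W., Cheng, W., and H\"ullermeier, E. (2011), ``An Exact Algorithm for F-Measure Maximization,'' in {\em Advances in Neural Information Processing Systems 24}.

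\item Geoffrion, A. M., and Marsten, R. E. (1972), ``Integer Programming Algorithms: A Framework and State-of-the-Art Survey,'' {\em Management Science}, 18, 465--491.

\item Gupta, R., Diwan, A. A., and Sarawagi, S. (2007), ``Efficient Inference with Cardinality-Based Clique Potentials,'' in {\em Proceedings of the 24th International Conference on Machine Learning}.

\item Jansche, M. (2007), ``A Maximum Expected Utility Framework for Binary Sequence Labeling,'' in {\em Proceedings of the 45th Annual Meeting of the Association for Computational Linguistics}.

\item Lewis, D. D. (1995), ``Evaluating and Optimizing Autonomous Text Classification Systems,'' in {\em Proceedings of the 18th Annual International ACM SIGIR Conference}.

\item M\"uller, P., Parmigiani, G., Robert, C., and Rousseau, J. (2004), ``Optimal Sample Size for Multiple Testing: The Case of Gene Expression Microarrays,'' {\em Journal of the American Statistical Association}, 99, 990--1001.

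\item Natarajan, N., Koyejo, O., Ravikumar, P., and Dhillon, I. S. (2015), ``Optimal Decision-Theoretic Classification Using Non-Decomposable Performance Metrics,'' arXiv:1505.01802.

\item Waegeman, W., Dembczy\'nski, K., Jachnik, A., Cheng, W., and H\"ullermeier, E. (2014), ``On the Bayes-Optimality of F-Measure Maximizers,'' {\em Journal of Machine Learning Research}, 15, 3513--3568.

\item Wu, W., and Pe\~na, E. A. (2011), ``Bayes Multiple Decision Functions,'' arXiv:1110.0043. Journal version: {\em Electronic Journal of Statistics}, 7 (2013), 1272--1300.

\end{list}

\end{document}
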